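# Worst-Case Saturation of the Minimal Norm Gradient Method under Every Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean minimal norm gradient method of Beck and Sabach as a regularization method for linear least squares problems with noise level $\delta$. The operator is compact, of infinite rank, and the ratio of its consecutive singular values tends to one. For every such operator we construct adversarial noise that keeps *all* iterates at distance $\Omega(\sqrt\delta)$ from the true solution, although this solution is a single singular vector. Hence no stopping rule, even one that knows the solution, attains the worst-case accuracy $O(\delta^{2/3})$ of Tikhonov regularization. When the method uses a strict overestimate of the Lipschitz constant, we determine the exact worst-case orders of its best error, and of its iteration count under the discrepancy principle, for every Hölder source condition. We also show that the $O(1/\sqrt k)$ bound on function values is tight for least squares problems in two variables.

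## 1 Introduction

### 1.1 Problem Formulation

We are concerned with the least squares problem

$$\text{(P):}\qquad \min_x\ f(x)\equiv\tfrac12\|Ax-b\|^2$$

in the following setting:

- $A$ is a compact linear operator between real Hilbert spaces, and $H=A^*A$.
- The data satisfy $\|b-Ax^\dagger\|\le\delta$, where $x^\dagger\in(\ker A)^\perp$ is the solution to be recovered.
- The smoothness of $x^\dagger$ is measured by the *source sets* $\mathcal M_\nu=\{H^{\nu/2}w: w\in(\ker A)^\perp,\ \|w\|\le1\}$, $\nu\ge0$.

Write $g_k=\nabla f(x_k)$. With the outer objective $\frac12\|x\|^2$, the *minimal norm gradient method* of Beck and Sabach [4] reads

$$x_0=0,\qquad x_{k+1}=\operatorname{argmin}\{\|z\|:z\in Q_k\cap W_k\},$$

$$Q_k=\Big\{z:\langle g_k,x_k-z\rangle\ge\frac{\|g_k\|^2}{\beta L}\Big\},\qquad W_k=\{z:\langle x_k,z-x_k\rangle\ge0\}.$$

Here $L\ge\|A\|^2$ and $\beta=1$. The backtracking version, started from such an $L$, is the same iteration with $\beta=2$. After dividing $A$ and $b$ by $\sqrt{\beta L}$, **we assume throughout that $\beta L=1$ and $\|A\|\le1$**.

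The method is an instance of Haugazeau's scheme [8, 3]. It was shown in [4] that its best function value converges at the rate $O(1/\sqrt k)$, and the rate $O(1/k)$ was later obtained by a different method [12]. The closest lower bounds that we know are due to Pang [11]. They concern Haugazeau's algorithm for projecting onto an intersection of two sets, with exact data.

### 1.2 Early Stopping and Saturation

In [4, Section 5.2] the method is applied to noisy integral equations, where it often outperforms Tikhonov regularization. This raises the question of what accuracy it can guarantee when it is stopped at the right moment.

The classical benchmarks can be found in [5]. On $\mathcal M_\nu$ the optimal error has order $\delta^{\nu/(\nu+1)}$, and the Landweber and conjugate gradient methods attain it for every $\nu$. Tikhonov regularization *saturates* at $\delta^{2/3}$. With the discrepancy principle it saturates already at $\sqrt\delta$ (see [7], and [9] for nonlinear problems). That additional loss is caused by the parameter rule, and a better rule removes it [6]. The discrepancy principle has also been used to stop projection methods; see, for example, [13].

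Our main result shows that for the minimal norm gradient method, the barrier $\sqrt\delta$ applies to the whole sequence of iterates. It requires the following assumption, which holds for instance when $\sigma_j\sim Cj^{-p}$ with $C,p>0$.

**(A)** $A$ has infinite rank, and its singular values $\sigma_1\ge\sigma_2\ge\cdots$ satisfy $\sigma_{j+1}/\sigma_j\to1$.

Under (A), let $x^\dagger$ be any unit right singular vector with singular value in $(0,1)$. We prove that for all small $\delta$ there are data with noise level $\delta$ such that

$$\inf_{k\ge0}\|x_k-x^\dagger\|\ge\kappa\sqrt\delta,$$

where $\kappa>0$ does not depend on $\delta$. For the same $A$ and $x^\dagger$, suitably stopped Landweber iteration has error $O(\delta\sqrt{\log(1/\delta)})$, even though the two methods generate identical iterates when the data are exact.

If (A) holds and $\|A\|<1$, we obtain the following exact worst-case orders over $\mathcal M_\nu$.

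| Quantity | Exact order |
|---|---|
| Error of the best iterate | $\delta^{\min\{\nu/(\nu+1),\,1/2\}}$ |
| First $k$ with $\lVert Ax_k-b\rVert\le\tau\delta$, for fixed $\tau>1/(1-\lVert A\rVert^2)$ | $\delta^{-\max\{4/(\nu+1),\,1\}}$ |
| $\min_{n\le k}f(x_n)$ for exact data | $k^{-\min\{(\nu+1)/2,\,2\}}$ |

These results concern worst-case data, exact arithmetic and the Euclidean outer objective. They do not contradict the experiments in [4], which use random noise and a weighted norm.

### 1.3 Paper Layout

Section 2 describes the two kinds of steps that the method takes, and shows how one coordinate of the data can dictate their order. The lower bound for arbitrary stopping rules is proved in Section 3. Section 4 contains the upper bounds, the two-variable example, and the derivation of the table.

## 2 Mathematical Toolbox

When a single step is considered, we drop the index $k$ and mark the new quantities by a plus sign. We write $a\asymp a'$ when $a/a'$ lies between two positive constants.

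### 2.1 Resets and Tangent Steps

By the characterization of the orthogonal projection,

$$Q_k\cap W_k\subseteq W_{k+1}.\tag{2.1}$$

If $b=Ax^*$, then $\langle g_k,x_k-x^*\rangle=\|Ax_k-b\|^2\ge\|g_k\|^2$. Hence $x^*\in Q_k\cap W_k$ for all $k$, and the method is well defined. Note also that multiplying $b$ by a positive scalar multiplies all iterates by that scalar.

**Lemma 2.1.** *Suppose that $x\ne0$, $g\ne0$ and $Q\cap W\ne\emptyset$. Put $\ell=-\langle g,x\rangle/\|x\|^2$.*

*(i) If $\|g+\ell x\|^2\le\ell\|g\|^2$, then $x^+=-tg$ with $t=1-\langle g,x\rangle/\|g\|^2$. For this $t$, the condition is equivalent to $-tg\in W$.*

*(ii) Otherwise, $x^+=x-t(g+\ell x)$ with $t=\|g\|^2/\|g+\ell x\|^2$.*

*In both cases $t\ge1$ and $x^+=\alpha x-tg$ with $\alpha=\max\{0,1-t\ell\}$. Moreover,*

$$\langle g,x-x^+\rangle=\|g\|^2,\qquad \alpha\langle x,x^+-x\rangle=0,\tag{2.2}$$

$$\|x^+\|^2-\|x\|^2\ge t\|g\|^2,\quad\text{with equality in case (ii).}\tag{2.3}$$

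*Proof.* We have $g+\ell x\perp x$. For the value of $t$ in (i),

$$\frac{\langle x,-tg-x\rangle}{\|x\|^2}=t\ell-1=\ell-\frac{\|g+\ell x\|^2}{\|g\|^2}.$$

This proves the equivalence. In case (i) we have $\ell>0$, so $t\ge1$. In case (ii), $g+\ell x=0$ would imply $\ell<0$ and $Q\cap W=\emptyset$. Thus $t$ is defined, $t\ge1$ and $t\ell<1$.

In each case the proposed point lies in $W$ and satisfies (2.2), so it satisfies the optimality conditions with multipliers $\alpha$ and $t$. Finally, (2.2) gives $\langle x^+,x^+-x\rangle=t\|g\|^2$. Adding $\langle x,x^+-x\rangle$ yields (2.3). □

We call (i) a *reset*, (ii) a *tangent step*, and $t$ the *stepsize*. The first step $x_1=-g_0$ counts as a reset with $t=1$.

### 2.2 The Method in an Eigenbasis

All our examples have the following form. Let $v$, $v'$ and finitely many $v_i$ be orthonormal eigenvectors of $H$, with eigenvalues $c\in(0,1)$, $h\in(0,\frac12)$ and $\mu_i>0$. Let

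$$b=Ax^*,\qquad x^*=v+\eta v'+\sum_i\xi_iv_i,\qquad \eta,\xi_i\ge0.\tag{2.4}$$

The iterates stay in the span of these vectors. We write

$$x=Xv+yv'+z,\qquad z=\sum_iz_iv_i,\qquad s=1-X,\qquad\lambda=cs.$$

When $\lambda>0$, the gradient is

$$g=-\lambda v+\lambda uv'+p,\qquad u=\frac{h(y-\eta)}{\lambda},\qquad p=\sum_ip_iv_i,\qquad p_i=\mu_i(z_i-\xi_i).$$

**Lemma 2.2.** *Suppose that $x=X(v+w)$ and $g=-\lambda(v-w')$, where $0\le X<1$ and $w,w'\perp v$. If $\|w\|,\|w'\|\le\theta$ and $4\theta^2\le\lambda$, then the step is a reset, and*

$$t=\frac{X^+}{\lambda},\qquad |s^+-(1-c)s|\le2\theta^2,\qquad y^+=-X^+u=th(\eta-y),\qquad z_i^+=t\mu_i(\xi_i-z_i).$$

*Proof.* The number $t=1-\langle g,x\rangle/\|g\|^2$ satisfies

$$t\lambda=\lambda+X\,\frac{1-\langle w,w'\rangle}{1+\|w'\|^2},$$

which differs from $X+\lambda$ by at most $2\theta^2$. Since $X+\lambda\le1$,

$$\langle x,-tg\rangle\ge X(X+\lambda-2\theta^2)(1-\theta^2)\ge X(X+\theta^2)\ge\|x\|^2.$$

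Thus $x^+=-tg$, and the formulas follow. □

The tangent steps that we use are governed by the map

$$F(r)=\frac hr-(1-h)r,\qquad r\in U\equiv[h/3,1].$$

**Lemma 2.3.** *Suppose that $\frac18\le X<1$, that $|u|\in U$, and that*

$$\varepsilon\equiv\lambda+\eta+\|z\|+\|p\|/\lambda$$

*is sufficiently small. Then the step is a tangent step, and*

$$\ell=\frac\lambda X(1+O(\varepsilon)),\qquad t=1+u^{-2}+O(\varepsilon),\qquad \frac{\lambda^+}{\lambda}=1+O(\lambda+\eta+\varepsilon^2),$$

$$-\operatorname{sgn}(u)\,u^+=F(|u|)+O(\varepsilon),\tag{2.5}$$

$$z_i^+=(1-t(\mu_i+\ell))z_i+t\mu_i\xi_i.\tag{2.6}$$

*The smallness threshold and the implied constants depend only on $h$.*

*Proof.* We have $y=\eta+\lambda u/h=O(\lambda+\eta)$. Hence $x=Xv+O(\varepsilon)$ and $g=\lambda(-v+uv'+O(\varepsilon))$. This gives the formula for $\ell$, as well as

$$g+\ell x=\lambda(uv'+O(\varepsilon)).$$

Thus $\|g+\ell x\|^2\asymp\lambda^2$, whereas $\ell\|g\|^2=O(\lambda^3)$. Case (ii) of Lemma 2.1 applies, and gives (2.6) and the formula for $t$.

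Next, $y^+-y=-t\lambda(u+O(\varepsilon))$ and $z^+-z=-t(p+\ell z)=O(\lambda\varepsilon)$. Since $x^+-x\perp x$,

$$X(X^+-X)=-y(y^+-y)-\langle z,z^+-z\rangle=O\big(\lambda(\lambda+\eta+\varepsilon^2)\big),$$

which proves the estimate for $\lambda^+$. Finally, $h(y^+-\eta)/\lambda=(1-h)u-h/u+O(\varepsilon)$, and (2.5) follows. □

### 2.3 Steering by One Parameter

We now fix the $\xi_i$ and regard $\eta$ as a parameter. On every parameter interval used below, each step has the same type for all values of $\eta$. The iterates are therefore continuous in $\eta$.

A compact interval $J$ is *stretched* at a given iteration if $\lambda>0$ on $J$ and $|u|$ maps $J$ onto $U$. We use a standard fact from one-dimensional dynamics (see [10]): if the image of a compact interval under a continuous function contains a compact interval $V$, then some compact subinterval is mapped onto $V$.

**Lemma 2.4.** *(i) Let $J$ be stretched, and let the hypotheses of Lemma 2.3 hold on $J$. For every compact interval $V\subseteq[0,1]$ there is a compact subinterval of $J$ on which $uu^+\le0$ and which $|u^+|$ maps onto $V$.*

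*(ii) Suppose that $m$ consecutive steps satisfy the hypotheses of Lemma 2.3, with $\varepsilon\le\bar\varepsilon$ and $uu^+\le0$. Then the sum of their stepsizes is $2m/h+O(1+m\bar\varepsilon)$.*

*Proof.* (i) The sign of $u$ is constant on $J$. Since $F(h/3)>2$ and $F(1)=2h-1<0$, the left-hand side of (2.5) takes every value in $[0,1]$.

(ii) The map $F$ has the fixed point $r_*=\sqrt{h/(2-h)}$. For $r\in U$,

$$|F(r)-r_*|=\Big(1-h+\frac h{rr_*}\Big)|r-r_*|\ge\varrho|r-r_*|,\qquad\varrho=1-h+\frac h{r_*}>1.$$

Let $e_n$ be the distance from $|u|$ to $r_*$ before the $n$th of these steps. Then $e_{n+1}\ge\varrho e_n-O(\bar\varepsilon)$. Summing gives $\sum_{n\le m}e_n=O(1+m\bar\varepsilon)$. The $n$th stepsize is $1+r_*^{-2}+O(e_n+\bar\varepsilon)$, and $1+r_*^{-2}=2/h$. □

Repeated use of (i) with $V=U$ produces a zigzag, reminiscent of the zigzag of steepest descent [1]. Choosing $V$ close to zero ends the zigzag and prepares a reset.

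### 2.4 Amplification by Resets

Put $q=1-c$ and $\Lambda_n=cq^n$. For $b=Av$ all steps are resets, and $\lambda=\Lambda_n$ after $n$ of them. A further reset multiplies a small perturbation along an eigenvector with eigenvalue $\mu$ by roughly $-\mu/\Lambda_n$. The data also feed this coordinate at every step, so we must rule out cancellation.

We say that $\mu$ is *placed at* $j$ if $q^{-1/3}\le\mu/\Lambda_j\le q^{-2/3}$.

**Lemma 2.5.** *There are $\varepsilon_0\in(0,\frac12]$, $C_0>0$ and a positive integer $D$, depending only on $q$, with the following property. Let $\mu$ be placed at $j\ge D$, put $R_n=\mu/\Lambda_n$, and let*

$$\zeta_0=0,\qquad\zeta_{n+1}=a_n\xi-d_n\zeta_n\quad(0\le n<M),$$

*where $\xi\ge0$. Suppose that $a_n/R_n$ and $d_n/R_n$ lie in $(0,2]$ for all $n$, and in $[1-\varepsilon_0,1+\varepsilon_0]$ for $n\ge j-D$. Put $P=\prod_{j\le n<M}d_n$, where an empty product equals one. Then $|\zeta_M|\le C_0P\xi$. If $M>j+D$, then also*

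$$(-1)^{M-1-j}\zeta_M\ge P\xi/C_0.$$

*Proof.* Write $\rho=\mu/\Lambda_j$. Solving the recursion gives

$$\zeta_M=\xi\sum_{n<M}(-1)^{M-1-n}a_n\prod_{n<r<M}d_r.$$

Let $M\ge j$ and $n=j+m$. Then $P^{-1}a_n\prod_{n<r<M}d_r$ equals $\rho^{-m}q^{m(m-1)/2}$ times at most $|m|+2$ factors. Each factor has the form $a_n/R_n$, or $d_r/R_r$ with $r<j$, or $R_r/d_r$ with $r\ge j$, and so is at most $2$. The terms are therefore dominated by

$$2^{|m|+2}q^{-|m|}q^{m(m-1)/2},$$

which is summable over $m\in\mathbb Z$. This proves the upper bound. For $M<j$ the same majorant applies with $m=n-M$, because $R_n$ increases with $n$.

Jacobi's triple product identity [2, Section 10.4] states that

$$\sum_{m\in\mathbb Z}(-1)^m\rho^{-m}q^{m(m-1)/2}=\prod_{r\ge0}(1-q^{r+1})(1-q^r/\rho)(1-\rho q^{r+1}).$$

The right-hand side has a positive minimum $\Theta$ over $\rho\in[q^{-1/3},q^{-2/3}]$. Choose $D$ so that the majorant sums to at most $\Theta/4$ over $|m|>D$. Then choose $\varepsilon_0$ so that the additional factors change the sum over $|m|\le D$ by at most $\Theta/4$. For $M>j+D$ we obtain $(-1)^{M-1-j}\zeta_M\ge P\xi\,\Theta/4$. □

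## 3 A Lower Bound for Every Stopping Rule

In this section (A) holds, and $x^\dagger=v$ is a unit eigenvector of $H$ with eigenvalue $c\in(0,1)$.

We put small amounts of noise along several eigenvectors $v_i$ with widely separated eigenvalues. Resets amplify one of these coordinates to size $\sqrt\delta$. Zigzags of suitable length between the resets keep it from growing further while the next coordinate is amplified. Longer zigzags then damp the old coordinate and hold the new one. In this way an error of order at least $\sqrt\delta$ is passed down the spectrum without interruption. A single number $\eta$ enforces the whole schedule.

### 3.1 The Construction

By (A), for every sufficiently large $j$ some eigenvalue of $H$ is placed at $j$. Fix $j_0\ge D$ with $q^{j_0-D}\le\varepsilon_0/2$ such that an eigenvalue $h<\frac12$ is placed at $j_0$.

In the proofs below, the constants $C$ and those implied by $O$ and $\asymp$ depend only on $c$ and $h$. We next fix an integer $i_0$, large in terms of these constants, and finally take $\delta$ sufficiently small. Decreasing $\delta$ by a bounded factor, we may assume that $\delta=\Lambda_N$ for an integer $N$.

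Define

$$n_i=N-3i^2,\qquad B_i=\{n\in\mathbb Z:n\ge0,\ n_i\le n<n_{i-1}\}.$$

As $n$ increases, the blocks $B_i$ are visited in decreasing order of $i$. A nonempty block $B_j$ has $j\le\sqrt N+1$. Hence, for small $\delta$, any fixed positive power of $\delta$ is smaller than any fixed power of $q^j$. We use this fact without further mention.

Let $I$ be the least positive integer with $n_{I-1}\le N/2$, and put

$$\bar n=n_{I-1},\qquad n_*=n_{i_0-1}.$$

For $i_0\le i\le I$, choose an eigenvalue $\mu_i$ placed at $n_i$ and set

$$\xi_i=\sqrt\delta\ \prod_{n\in B_i}\frac{\Lambda_n}{\mu_i}.$$

The data are given by (2.4), with $\eta\in[0,\delta^2]$ still to be chosen.

We have $n_I=N/2-O(\sqrt N)$, so $\delta\le\mu_i\le\delta^{2/5}$ and $|B_i|=6i-3$ for these $i$. Moreover, $\xi_i\le q^{(6i-3)(3i-2)}\sqrt\delta$ and $\mu_i\le q^{-3i^2-1}\delta$. Therefore

$$\xi_i\le(\mu_i/\delta)^2\xi_i\le q^i\sqrt\delta.\tag{3.1}$$

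In particular, the noise is admissible:

$$\|b-Av\|^2=h\eta^2+\sum_i\mu_i\xi_i^2\le\delta^4+\delta^2\sum_{i\ge i_0}q^{2i}\le\delta^2.\tag{3.2}$$

We now prescribe the lengths of the zigzags. For $0\le n<n_*$, let

$$T_n=\begin{cases}0,&n<\bar n,\\ \mu_{j+1}^{-1}\ln(\mu_{j+1}/\Lambda_n),&n\in B_j,\ i_0\le j<I,\end{cases}\qquad m_n=\lceil hT_n/2\rceil.$$

In the second case $\mu_j/\mu_{j+1}\le q^{6j}$ and $1\le\ln(\mu_{j+1}/\Lambda_n)\le Cj$. Thus

$$T_n\ge\delta^{-2/5},\qquad\Lambda_nT_n\le\mu_jT_n\le Cq^{3j}.\tag{3.3}$$

### 3.2 Regular Cycles

Divide the initial steps of the method into consecutive *cycles* $n=0,\dots,n_*-1$, where cycle $n$ consists of $1+m_n$ steps. A superscript $(n)$ denotes a quantity after $n$ complete cycles.

**Definition 3.1.** A cycle $n\in B_j$ is *regular* if the following conditions hold.

- **(R1)** Its first step is a reset, whose stepsize $t^{(n)}$ satisfies $\big|\ln\big(t^{(n)}\Lambda_n/(1-q^{n+1})\big)\big|\le q^j$.
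- **(R2)** Its other steps are tangent steps with $t\le10/h^2$ and $0<\ell\le3\Lambda_n$. Their stepsizes satisfy $|\sum t-T_n|\le q^{2j}T_n$.
- **(R3)** $\big|\ln\big(s^{(n+1)}/(qs^{(n)})\big)\big|\le q^{2j}$.

Suppose that the reset is followed by any number of tangent steps obeying the bounds on $t$ and $\ell$ in (R2). By (2.6), the resulting coordinate is

$$z_i=\pi\,t^{(n)}\mu_i\big(\xi_i-z_i^{(n)}\big)+\phi,\tag{3.4}$$

where, with the product and sum taken over those tangent steps,

$$\pi=\prod(1-t(\mu_i+\ell))\in(0,1],\qquad0\le\phi\le\xi_i\min\Big\{1,\mu_i\sum t\Big\}.$$

The next lemma shows that regular cycles keep $z$ large enough for the lower bound, and small enough for Lemmas 2.2 and 2.3.

**Lemma 3.1.** *Let $M\le n_*$, let $M\in B_{j'}$, and suppose that the cycles $0,\dots,M-1$ are regular. Then:*

*(i) $s^{(M)}=q^M(1+O(j'q^{2j'}))$.*

*(ii) If $i_0\le i\le I$ and $n_{i-1}\le M$, then $z_i^{(n_{i-1})}\ge\sqrt\delta/C$.*

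*(iii) Every iterate produced in a cycle $n$ with $\bar n\le n<M$ satisfies $\|z\|\ge\sqrt\delta/C$.*

*(iv) The sum*

$$S_M=\sum_i(1+\mu_i/\Lambda_M)^2\big(|z_i^{(M)}|+\xi_i\big)$$

*satisfies $S_M\le\delta^{2/5}$ and $S_M^2\le Cq^{3j'}\Lambda_M$.*

*Proof.* Part (i) follows by summing (R3), since $|B_j|\le6j$.

Fix $i$, and write $\mu=\mu_i$, $\xi=\xi_i$, $\zeta_n=z_i^{(n)}$ and $R_n=\mu/\Lambda_n$. Only completed cycles $n<M$ are considered. Let $\pi_n$ be the value of $\pi$ at the end of cycle $n\in B_j$. By (3.4),

$$\zeta_{n+1}=a_n\xi-d_n\zeta_n,\qquad d_n=\pi_nt^{(n)}\mu,\qquad0\le a_n-d_n\le\min\{1,2\mu T_n\}.$$

In every tangent step $t(\mu+\ell)=O(\delta^{2/5})$. Thus (R2) and (3.3) give

$$-\ln\pi_n=\mu T_n(1+O(q^{2j}))+O(q^{3j}).\tag{3.5}$$

The coordinate passes through three phases.

*Growth: $j\ge i$.* By (3.3), $\mu T_n=O(q^{3j})$, and also $\mu T_n=R_n\Lambda_nT_n=O(q^{3j}R_n)$. Hence both $a_n$ and $d_n$ have the form

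$$(1-q^{n+1})R_n(1+O(q^j)).$$

Since $j\ge i_0$ and $n_i\ge N/3$, Lemma 2.5 applies with $\mu$ placed at $n_i$. On $B_i$ we have $R_n\ge1$, and the partial products of the $d_n$ are comparable to those of the $R_n$. The length of $B_i$ is odd and exceeds $D$. The definition of $\xi_i$ therefore yields

$$|\zeta_n|\le C\xi\ \ (n\le n_i),\qquad|\zeta_n|\le C\sqrt\delta\ \ (n\le n_{i-1}),\qquad\zeta_{n_{i-1}}\ge\sqrt\delta/C.\tag{3.6}$$

This proves (ii).

*Holding: $j=i-1$.* Here $\mu T_n=\ln R_n=O(i)$. By (3.5) and (R1), $d_n=1+O(q^i)$. Together with (3.1), this gives

$$|\zeta_{n+1}|=(1+O(q^i))|\zeta_n|+O(q^i\sqrt\delta).$$

The phase has fewer than $6i$ cycles, and $iq^i$ is small. Hence $|\zeta_n|\asymp\sqrt\delta$ throughout it, including at its end. Within a cycle $\pi\ge\pi_n$, so by (3.4) every iterate produced in cycle $n$ satisfies

$$|z_i|\ge|\zeta_{n+1}|-2\xi\ge\sqrt\delta/C.$$

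Every cycle $n\ge\bar n$ belongs to the holding phase of some coordinate. This proves (iii).

*Decay: $j\le i-2$.* Put $\rho_1=\mu/\mu_{j+1}$ and $\rho_2=\mu_{j+1}/\Lambda_n$. Both are at least $q^{-6i_0}$, and $\mu T_n=\rho_1\ln\rho_2$. By (3.5),

$$\pi_n\le\rho_2^{-\rho_1/2}\le(\rho_1\rho_2)^{-4}=R_n^{-4}.$$

It follows that $|\zeta_{n+1}|\le2R_n^{-3}|\zeta_n|+2\xi$. The bound $|\zeta_n|\le C\sqrt\delta$ therefore persists, and by (3.1),

$$(1+R_{n+1})^2|\zeta_{n+1}|\le C\sqrt\delta\,(R_n^{-1}+q^i).\tag{3.7}$$

It remains to estimate $S_M$. By (3.1) and (3.6), the terms containing $\xi_i$ and the terms with $i<j'$ sum to $O(\sqrt\delta)$. For $j'\le i\le j'+2$ we have $|z_i^{(M)}|\le C\sqrt\delta$ and $\mu_i/\Lambda_M\le Cq^{-18j'}$. For $i\ge j'+3$, cycle $M-1$ is in the decay phase. These last terms sum to $O(\sqrt\delta)$ by (3.7), because the $\mu_i$ grow at least geometrically. Thus

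$$S_M\le Cq^{-36j'}\sqrt\delta.$$

Since $\delta\le q^{3(j'-1)^2}\Lambda_M$, both estimates in (iv) follow. □

We now show that control of the scalar $u$ suffices to make the next cycle regular.

**Lemma 3.2.** *Let $n<n_*$ and $n\in B_j$. Suppose that the cycles $0,\dots,n-1$ are regular and that*

$$|u^{(n)}|+|y^{(n)}|\le\Lambda_{\max\{n,\bar n\}}^{2/3}.\tag{3.8}$$

*(i) The first step of cycle $n$ is a reset, after which $\lambda\asymp\Lambda_n$. If $n<\bar n$, the cycle is regular.*

*(ii) Let $n\ge\bar n$ and $m\le m_n$. If $|u|\in U$ before each of the next $m$ steps, then these steps satisfy the hypotheses of Lemma 2.3. If moreover $m=m_n$ and $uu^+\le0$ in each of them, the cycle is regular.*

*Proof.* (i) By Lemma 3.1(i), $\lambda^{(n)}\asymp\Lambda_n$, and $X^{(n)}\ge c/2$ if $n\ge1$. For $n=0$ we take $w=0$. The vectors $w,w'$ of Lemma 2.2 have norms at most

$$\theta=C\big(\Lambda_{\max\{n,\bar n\}}^{2/3}+S_n\big),$$

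and $\theta^2\le Cq^{3j}\Lambda_n$ by Lemma 3.1(iv). Hence the step is a reset, and

$$s^+=qs^{(n)}(1+O(q^{3j})).\tag{3.9}$$

Its stepsize is

$$t^{(n)}=\frac{1-s^+}{cs^{(n)}}=\frac{1-q^{n+1}}{\Lambda_n}\,(1+O(jq^{2j})),$$

which gives (R1). For $n<\bar n$, (R2) is vacuous and (R3) follows from (3.9).

(ii) We show by induction that $\Lambda_{n+1}/2\le\lambda\le2\Lambda_{n+1}$ along these steps. This is true immediately after the reset. As long as it is true, (3.4) gives $\|z\|+\|p\|/\lambda=O(S_n)$. Lemma 2.3 then applies with $\varepsilon=O(\delta^{2/5})$, and yields the bounds on $t$ and $\ell$ in (R2).

Before and after each such step we have $y=O(\Lambda_n)$ and $\|z\|=O(S_n)$. By (2.3), the step increases $\|x\|^2$ by $O(\Lambda_n^2)$. The identity

$$(1-s)^2=\|x\|^2-y^2-\|z\|^2\tag{3.10}$$

shows that the total change in $s$ since the reset is

$$O(m_n\Lambda_n^2+S_n^2)=O(q^{3j}\Lambda_n),$$

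where we used (3.3). This closes the induction and, together with (3.9), proves (R3). Finally, by Lemma 2.4(ii) and (3.3), the stepsizes sum to $T_n(1+O(\delta^{2/5}))$. This completes (R2). □

### 3.3 The Main Result

**Theorem 3.1 (Saturation under Every Stopping Rule).** *Let $A$ satisfy (A) and $\|A\|\le1$. Let $v$ be a unit eigenvector of $A^*A$ with eigenvalue in $(0,1)$. There is $\kappa>0$ such that for every sufficiently small $\delta>0$, some $b$ in the range of $A$ satisfies*

$$\|b-Av\|\le\delta\qquad\text{and}\qquad\|x_k-v\|\ge\kappa\sqrt\delta\quad\text{for all }k\ge0.$$

*The iterates lie in the span of $O(\sqrt{\log(1/\delta)})$ singular vectors.*

*Proof.* **Step 1: the initial resets.** Put

$$G=\prod_{n=j_0}^{\bar n}\frac h{\Lambda_n},\qquad\eta_1=\frac{\Lambda_{\bar n}^{3/4}}G.$$

Since $\ln G\asymp N^2$, we have $\eta_1\le\delta^2$. Let $\eta\in[0,\eta_1]$ and $n\le\bar n$, and suppose that the cycles $0,\dots,n-1$ are regular. Then

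$$y^{(r+1)}=t^{(r)}h(\eta-y^{(r)})\qquad(r<n).$$

By (R1) and the choice of $j_0$, Lemma 2.5 applies with $\mu=h$ and $\xi=\eta$. The partial products of the numbers $t^{(r)}\Lambda_r$ are $\asymp1$, because $\sum_jjq^j<\infty$. Hence

$$|y^{(n)}|\le C\eta\prod_{j_0\le r<n}\frac h{\Lambda_r},$$

with a matching lower bound when $n>j_0+D$. It follows that

$$|u^{(n)}|+|y^{(n)}|\le C\eta G\le C\Lambda_{\bar n}^{3/4},$$

which implies (3.8). By Lemma 3.2(i) and induction, all cycles $n<\bar n$ are regular, and (3.8) holds for $n=\bar n$. Moreover, $u^{(\bar n)}=0$ at $\eta=0$, whereas the lower bound gives $|u^{(\bar n)}|\ge\Lambda_{\bar n}^{3/4}/C$ at $\eta=\eta_1$.

**Step 2: the cycles with zigzags.** Call a compact interval $J\subseteq[0,\eta_1]$ *ready for cycle $n$* if:

- throughout $J$, the cycles $0,\dots,n-1$ are regular and (3.8) holds;
- $u^{(n)}=0$ at one point of $J$, and $|u^{(n)}|\ge\Lambda_n^{4/5}$ at another.

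By Step 1, $[0,\eta_1]$ is ready for cycle $\bar n$.

Let $J$ be ready for cycle $n$, where $\bar n\le n<n_*$. After the reset,

$$|u^+|=h\,|X^+u^{(n)}+\eta|/\lambda^+.$$

This is $O(\delta)$ at the first of the two points, and at least $\Lambda_n^{-1/5}/C>1$ at the second. Hence a subinterval of $J$ is stretched after the reset.

Apply Lemma 2.4(i) $m_n-1$ times with $V=U$, and then once with $V=[0,\Lambda_{n+1}^{3/4}]$. Lemma 3.2(ii) justifies each application and shows that cycle $n$ is regular on the resulting interval. Since $y^{(n+1)}=O(\Lambda_n)$, this interval is ready for cycle $n+1$.

In the last cycle, $n=n_*-1$, we use $V=U$ in all $m_n$ applications. We obtain an interval on which all cycles are regular and which is stretched at the end of the last cycle.

**Step 3: an infinite zigzag.** Write $\Lambda_*=\Lambda_{n_*}$ and $S=S_{n_*}$, so that $S^2\le Cq^{3i_0}\Lambda_*$. Put

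$$Z_i=|z_i^{(n_*)}|+\xi_i,\qquad E_i=4(1+\mu_i/\Lambda_*)Z_i.$$

By Lemma 3.1 and (3.1), the following conditions hold at the end of the last cycle:

$$0<\lambda\le2\Lambda_*,\qquad|z_i|\le Z_i,\qquad|p_i|\le E_i\lambda,\qquad z_{i_0}\ge\xi_{i_0}/2.\tag{3.11}$$

We claim that every subsequent step taken with $|u|\in U$ preserves them.

Under (3.11), Lemma 2.3 applies with $\varepsilon=O(\Lambda_*+S)$. It gives $0<\ell\le2\lambda$ and $\lambda^+/\lambda=1+O(\Lambda_*)$. Since $\mu_{i_0}/\Lambda_*\ge q^{-(6i_0-3)}$ is large,

$$\ell\le\mu_{i_0},\qquad\lambda^+\ge(1-\mu_{i_0}/2)\lambda>0.$$

Formula (2.6) now gives $|z_i^+|\le Z_i$ and

$$z_{i_0}^+\ge\tfrac12\xi_{i_0}+\tfrac12t(\mu_{i_0}-\ell)\xi_{i_0}\ge\tfrac12\xi_{i_0}.$$

It also gives $p_i^+=(1-t(\mu_i+\ell))p_i-t\ell\mu_i\xi_i$. As $E_i\ge4\xi_i$ and $t\ge1$,

$$|p_i^+|\le(1-t\mu_i)E_i\lambda+2t\mu_i\xi_i\lambda\le(1-t\mu_i/2)E_i\lambda\le E_i\lambda^+.$$

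Finally, the norm of the iterates never decreases. By (3.10), $s^+\le s^{(n_*)}+O(\Lambda_*^2+S^2)$, and hence $\lambda^+\le2\Lambda_*$. This proves the claim.

We may therefore apply Lemma 2.4(i) with $V=U$ indefinitely. Choose $\eta$ in the intersection of the resulting nested compact intervals.

**Step 4: the error.** For $k\le\bar n$, Lemma 3.1(i) gives

$$\|x_k-v\|\ge s^{(k)}\ge\tfrac12q^{N/2}\ge\tfrac12\sqrt\delta.$$

The iterates produced in the cycles $\bar n,\dots,n_*-1$ are covered by Lemma 3.1(iii). All later iterates satisfy

$$\|x_k-v\|\ge\tfrac12\xi_{i_0}\ge\tfrac12q^{36i_0^2}\sqrt\delta.$$

The noise bound is (3.2), and at most $I+2=O(\sqrt N)$ singular vectors were used. □

**Remark 3.1.** For the same $A$ and $v$ and any noise of norm at most $\delta$, the standard spectral estimates [5] bound the Tikhonov error by $\alpha/c+\delta/(2\sqrt\alpha)$, where $\alpha$ is the regularization parameter. They bound the error of the $k$th Landweber iterate by $q^k+\delta\sqrt k$. Optimizing gives $O(\delta^{2/3})$ and $O(\delta\sqrt{\log(1/\delta)})$, respectively.

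## 4 Convergence Analysis

### 4.1 The Discrepancy Principle

Let $k_\delta$ be the first index with $\|Ax_k-b\|\le\tau\delta$. The error estimate below follows the classical argument for the discrepancy principle [5, 7], and is included to show that Theorem 3.1 is sharp. The bound on $k_\delta$ uses the geometry of the two halfspaces.

**Theorem 4.1 (Upper Bounds).** *Let $\|A\|^2\le\gamma<1$ and $\tau>1/(1-\gamma)$. Let $x^\dagger\in\mathcal M_\nu$, $0<\delta\le1$ and $\|b-Ax^\dagger\|\le\delta$. Then the method is well defined up to $k_\delta$, and*

$$k_\delta\le C\delta^{-\max\{4/(\nu+1),1\}},\qquad\|x_{k_\delta}-x^\dagger\|\le C\delta^{\min\{\nu/(\nu+1),1/2\}},$$

*where $C$ depends only on $\gamma$, $\tau$ and $\nu$.*

*Proof.* Choose $\epsilon>0$ such that $\vartheta=1-\gamma-(1+\epsilon)/\tau>0$. Let $\hat x$ satisfy $\|A\hat x-b\|\le(1+\epsilon)\delta$, and write $r_k=Ax_k-b$. For $k<k_\delta$,

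$$\langle g_k,x_k-\hat x\rangle-\|g_k\|^2\ge(1-\gamma)\|r_k\|^2-(1+\epsilon)\delta\|r_k\|\ge\vartheta\delta^2.\tag{4.1}$$

Thus $g_k\ne0$ and $\hat x\in Q_k$. By (2.1) and induction, $x_k$ is defined and $\hat x\in W_k$ for all $k\le k_\delta$.

*The iteration count.* The source sets decrease with $\nu$, so we may assume $\nu\le3$. We may also assume $k_\delta\ge1$. Define $a$ by $a^{(\nu+1)/2}=\epsilon\delta$. Let $\hat x$ minimize $f$ over the span $\mathcal E$ of the eigenvectors of $H$ with eigenvalues greater than $a$. Then $\|A\hat x-b\|\le(1+\epsilon)\delta$, so $\hat x\ne0$, and $\nabla f(\hat x)\perp\mathcal E$.

Put $Y_j=\|H^{-j/2}\hat x\|$. The bound $\|H\|\le1$, Hölder's inequality and the source condition give, respectively,

$$Y_2\le Y_3,\qquad Y_2^3\le Y_0Y_3^2,\qquad Y_3\le a^{(\nu-3)/2}+\delta a^{-2}=(1+\epsilon)\delta a^{-2}.\tag{4.2}$$

For $k\le k_\delta$, define

$$\Sigma_k=\langle x_k,\hat x-x_k\rangle\ge0,\qquad\Delta_k=Y_0^2-\|x_k\|^2=\|\hat x-x_k\|^2+2\Sigma_k.$$

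We have

$$\Delta_k\le2\langle\hat x,\hat x-x_k\rangle=-2\langle H^{-1}\hat x,g_k\rangle\le2Y_2\|g_k\|.$$

By (2.3), $\Delta_k-\Delta_{k+1}\ge t_k\|g_k\|^2\ge\Delta_k^2/(4Y_2^2)$. Consequently,

$$\Delta_k\le4Y_2^2/k\qquad(1\le k\le k_\delta).\tag{4.3}$$

Next, let $1\le k<k_\delta$. By (2.2), (4.1) and $\alpha_k\ge1-t_k\ell_k$,

$$\Sigma_{k+1}=\alpha_k\Sigma_k+t_k\big(\langle g_k,x_k-\hat x\rangle-\|g_k\|^2\big)\ge\Sigma_k+t_k(\vartheta\delta^2-\ell_k\Sigma_k).$$

Furthermore,

$$\ell_k\Sigma_k\le\|g_k\|(Y_0-\|x_k\|)\le\frac{\|g_k\|\Delta_k}{Y_0}\le\frac{\vartheta\delta^2}2+\frac{\|g_k\|^2\Delta_k^2}{2\vartheta\delta^2Y_0^2}.$$

Using $t_k\ge1$ and (2.3), we obtain

$$\vartheta\delta^2\le2(\Sigma_{k+1}-\Sigma_k)+\frac{\Delta_k^2(\Delta_k-\Delta_{k+1})}{\vartheta\delta^2Y_0^2}.$$

Put $m=\lceil Y_3/\delta\rceil$, and let $K$ be any integer with $m<K\le k_\delta$. Summing over $m\le k<K$ and using (4.2) and (4.3) gives

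$$\vartheta\delta^2(K-m)\le\Delta_m+\frac{\Delta_m^3}{\vartheta\delta^2Y_0^2}\le\Big(4+\frac{64}\vartheta\Big)\delta Y_3.$$

Hence $k_\delta\le1+CY_3/\delta\le C\delta^{-4/(\nu+1)}$.

*The error.* Now we may assume $\nu\le1$. Take $\hat x=x^\dagger$ in (4.1), and put $d=x^\dagger-x_{k_\delta}$. Since $x^\dagger\in W_{k_\delta}$,

$$\|d\|^2\le\langle x^\dagger,d\rangle\le\|H^{\nu/2}d\|\le\|Ad\|^\nu\|d\|^{1-\nu}.$$

The result follows from $\|Ad\|\le(1+\tau)\delta$. □

### 4.2 A Slow Example in Two Variables

**Theorem 4.2 (Slow Convergence).** *For every $h\in(0,\frac12)$ there are $c_0\in(0,h)$ and $\kappa>0$ with the following property. Let $\|A\|\le1$, and let $v,v'$ be unit eigenvectors of $H$ with eigenvalues $c\in(0,c_0]$ and $h$. Then there is $\eta\in[0,c]$ such that the iterates for $b=A(v+\eta v')$ satisfy*

$$1-\langle x_k,v\rangle\ge\frac\kappa{1+c^2k}\qquad\text{for all }k\ge0.$$

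*Proof.* We use the notation of Section 2.2 with $z=p=0$. Subscripts denote iteration numbers, and constants depend only on $h$. Put $K=\lceil1/(2c)\rceil$ and $\theta=c^{3/4}$.

Let $m\le K$, and suppose that $|u_n|\le2\theta$ for $n\le m$. For small $c$, Lemma 2.2 shows inductively that the first $m+1$ steps are resets, and that for $n\le m+1$,

$$X_n=1-(1-c)^n+O(nc^{3/2}),\qquad\frac{nc}2\le X_n\le\frac12.\tag{4.4}$$

At $\eta=0$ all $u_n$ vanish. Let $[0,\eta_1]$ be the largest interval on which $\max_{n\le K}|u_n|\le\theta$. Since $u_0=-h\eta/c$, we have $\eta_1\le c\theta/h\le c$. By continuity of the reset formula, the maximum equals $\theta$ at $\eta=\eta_1$.

We claim that at $\eta=\eta_1$ we have $|u_K|=\theta$, provided that $c$ is small. Comparing two expressions for $y_n$ gives

$$-X_nu_{n-1}=\eta+\lambda_nu_n/h.\tag{4.5}$$

By (4.4), $|u_{n-1}|\le4\theta/(hn)$ for $1\le n\le K$. If the claim fails, the maximum is therefore attained at an index at most $4/h$.

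Suppose that this happens along a sequence $c\to0$. Passing to a subsequence, we may assume that $u_n/\theta\to\bar u_n$ for every $n$. The limits are bounded by one and are not all zero. Dividing (4.5) by $c\theta$ and passing to the limit gives $\bar u_n=\bar u_0-hn\,\bar u_{n-1}$, whence

$$\bar u_n=\bar u_0\,(-h)^n\,n!\sum_{r=0}^n\frac{(-1/h)^r}{r!}.$$

The sum tends to $e^{-1/h}\ne0$. Boundedness forces $\bar u_0=0$, and then all $\bar u_n$ vanish. This contradiction proves the claim.

It follows that $|u_{K+1}|\ge h(\theta/4-\eta_1)/c>1$ at $\eta=\eta_1$. Hence a subinterval of $[0,\eta_1]$ is stretched at iteration $K+1$.

From this iteration on, $\|x\|\ge\frac14$. A step covered by Lemma 2.3 changes $X$ by $O(c)$, keeps $\lambda$ positive, and leaves $y=O(c)$. It therefore preserves $\frac18\le X<1$ and $\varepsilon\le2c$. Applying Lemma 2.4(i) indefinitely, we find $\eta$ such that $|u_k|\in U$ for all $k>K$.

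For these iterates,

$$\Delta\equiv\|x^*\|^2-\|x\|^2=s(1+X)-(y-\eta)(y+\eta)=s(1+X+O(c^2))\asymp s.$$

By (2.3), $\Delta-\Delta^+=t\|g\|^2=O(c^2\Delta^2)$, so $1/\Delta^+\le1/\Delta+O(c^2)$. Together with (4.4), this proves the theorem. □

**Corollary 4.1.** *There is an absolute constant $\kappa'>0$ such that for every $k\ge1$, some least squares problem in $\mathbb R^2$ has optimal value $0$, a unique solution of norm at most $\sqrt2$, and iterates (for $L=\beta=1$) satisfying*

$$f(x_n)\ge f(x_n-g_n)\ge\frac{\kappa'}{\sqrt k}\qquad\text{for all }n\le k.$$

*Thus the order $1/\sqrt k$ in both estimates of [4, Theorem 4.2] cannot be improved.*

*Proof.* Apply Theorem 4.2 with $h=\frac14$, $c=c_0/\sqrt k$ and $A=\operatorname{diag}(\sqrt c,\frac12)$. The first inequality is the descent property of a gradient step. The second follows from $f(x_n-g_n)\ge\frac c2(1-c)^2s_n^2$. □

### 4.3 The Exact Orders

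**Theorem 4.3 (Exact Worst-Case Rates).** *Let $A$ satisfy (A) and $\|A\|<1$. Fix $\nu\ge0$ and $\tau>1/(1-\|A\|^2)$. As $\delta\to0$,*

$$\sup\ \inf_k\|x_k-x^\dagger\|\asymp\delta^{\min\{\nu/(\nu+1),1/2\}},\qquad\sup\ k_\delta\asymp\delta^{-\max\{4/(\nu+1),1\}}.$$

*Here the suprema are over $x^\dagger\in\mathcal M_\nu$ and $\|b-Ax^\dagger\|\le\delta$, and the infimum is over all $k$ for which $x_k$ is defined. For exact data, as $k\to\infty$,*

$$\sup_{x^\dagger\in\mathcal M_\nu}\ \min_{n\le k}f(x_n)\asymp k^{-\min\{(\nu+1)/2,2\}}.$$

*Proof.* The upper bounds follow from Theorem 4.1. For exact data, $\delta$ serves there as a free tolerance.

For the lower bound on the error, multiply the example of Theorem 3.1 by $c^{\nu/2}$. This gives the order $\sqrt\delta$ for every $\nu$. For $\nu<1$, use (A) to choose an eigenvalue $c$ with $\delta/2\le c^{(\nu+1)/2}\le\delta$, and let $v$ be a corresponding unit eigenvector. For $x^\dagger=c^{\nu/2}v$ and $b=0$, all iterates vanish and the error has order $\delta^{\nu/(\nu+1)}$.

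For the remaining bounds, fix an eigenvalue $h\in(0,\frac12)$. For an eigenvalue $c\in(0,c_0]$, take $\eta$ from Theorem 4.2 and put

$$x^\dagger=\tfrac12c^{\nu/2}(v+\eta v')\in\mathcal M_\nu,\qquad b=Ax^\dagger.$$

Then

$$\|Ax_n-b\|\ge\frac{\kappa\,c^{(\nu+1)/2}}{2(1+c^2k)}\qquad\text{for all }n\le k.$$

Keeping $c$ fixed gives the lower bounds $\delta^{-1}$ for $k_\delta$ and $k^{-2}$ for the function values. By (A), we may instead choose $c$ with $4\tau\delta\le\kappa c^{(\nu+1)/2}\le8\tau\delta$, which gives $k_\delta\ge c^{-2}\asymp\delta^{-4/(\nu+1)}$. Finally, choosing $c\asymp k^{-1/2}$ gives the lower bound $k^{-(\nu+1)/2}$ for the function values. □

## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11, 1959.

[2] G. E. Andrews, R. Askey and R. Roy. *Special Functions*. Cambridge University Press, 1999.

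[3] H. H. Bauschke and P. L. Combettes. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* 26, 2001.

[4] A. Beck and S. Sabach. A first order method for finding minimal norm-like solutions of convex optimization problems. *Math. Program.* 147:25–46, 2014.

[5] H. W. Engl, M. Hanke and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[6] H. Gfrerer. An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates. *Math. Comp.* 49, 1987.

[7] C. W. Groetsch. *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind*. Pitman, 1984.

[8] Y. Haugazeau. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thèse, Université de Paris, 1968.

[9] Q. Jin. On saturation of the discrepancy principle for nonlinear Tikhonov regularization in Hilbert spaces. arXiv:2405.08269, 2024.

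[10] T.-Y. Li and J. A. Yorke. Period three implies chaos. *Amer. Math. Monthly* 82, 1975.

[11] C. H. J. Pang. First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247, 2015.

[12] S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* 27, 2017.

[13] A. Wald and T. Schuster. Sequential subspace optimization for nonlinear inverse problems. arXiv:1602.06781, 2016.
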